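# Re-Planning in Layered Legged Locomotion: Exact Conditions for Arbitrary Update Rates and an Instability of Center-of-Mass Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walking robots re-plan their next foothold from a reduced-order model (ROM) many times per step. We determine when this is compatible with stability of the full-order model (FOM). The setting is a pinned rigid-body robot, without torque or friction limits, under a critically damped input-output linearizing tracker. For analytic planners, three explicit conditions are necessary and sufficient for the stance phase to be locally robust, uniformly over all update schedules and all high tracking gains. One of them is that the planner read velocities only through the angular momentum about the contact point. For every gait with a stabilizable linearized step-to-step model, we construct a planner that is locally input-to-state stable under every delay-free schedule. Updates are stopped before touchdown if the impact passes the velocity of the planned outputs to that momentum. In contrast, take a five-link biped with slender links of arbitrary mass and a memoryless swing reference. Under continuous re-planning from center-of-mass velocity at high gain, almost every motion leaves the region near a crouched posture or exceeds a speed limit. For light legs and the usual pendulum planner, we bound the deviation from the ROM gait linearly in the leg mass and find the asymptotically sharp gain threshold.

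## I. Introduction

A layered walking controller has a planner, which chooses a foothold from a pendulum model, and a tracker, which moves the joints accordingly. Esteban, Cohen, Ghansah and Ames [1] connect this architecture to hybrid zero dynamics (HZD) [2], [3]. They show that a stable ROM yields an exponentially input-to-state stable (E-ISS) orbit of the FOM at high tracking gain. Their hypotheses include hybrid invariance, a shared fixed point and a small discrepancy between the models. Their theory computes the plan once per step, although their implementation updates it during the swing. They leave two questions open: how to account for re-planning, and how large the discrepancy is.

Re-planning closes a loop that a pendulum model does not contain. A new foothold accelerates the swing leg, the reaction moves the body, and the planner reads that motion. Raising the tracking gain makes this loop faster.

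The closest earlier results treat parts of the problem. Once-per-step corrections are classical in HZD [4], and approximate simulation relates templates to whole-body models [5]. Time-projection control re-plans continuously on a linear model with swing-leg dynamics [6]. The hybrid linear inverted pendulum (HLIP) method treats the mismatch as a bounded disturbance [7], and the hardware implementation in [8] filters the planned step length to avoid swing-foot oscillations. Virtual constraints that depend on unactuated momenta are known to have relative degree two under a nondegeneracy condition [9], [10]. Gong and Grizzle [11] show that angular momentum about the contact point is predicted more accurately than center-of-mass (CoM) velocity. They also observe in simulation that heavy legs mislead a velocity-based planner. To our knowledge, none of these works gives a full-order guarantee that is uniform in the re-planning schedule, or proves that angular momentum is necessary for one.

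This paper proves four results.

1. Theorem 1 characterizes the analytic planners for which a stance phase is locally robust under all schedules and all high gains (Sec. III-A).
2. Theorem 2 constructs a stabilizing planner for any gait, planar or spatial, whose linearized step-to-step model is stabilizable. It covers all delay-free schedules, subject to a condition at touchdown, and needs neither light legs nor hybrid invariance (Sec. III-B).
3. Theorem 3 gives a dichotomy for five-link bipeds with slender links of any mass and a memoryless swing reference. Each has small gaits that Theorem 2 stabilizes, near which continuous high-gain re-planning from CoM velocity fails from almost every initial state (Sec. IV-B).
4. Theorem 4 answers both questions of [1] for the HLIP planner on a five-link biped with light legs (Sec. IV-C).

We borrow three standard tools: high-gain reduction of walking dynamics [3], [12], the Doss–Sussmann change of variables for commuting vector fields [13], [14], and the decreasing-cost argument of predictive control [15].

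The stability results are local, and their constants are not computed. As in [1], the model assumes that the stance foot stays pinned and the trailing foot lifts off. It imposes no torque or friction limits.

## II. Preliminaries

**Notation:** Signals are right-continuous functions on a fixed interval $[0,\bar T]$. We use the norms $\|d\|_\infty=\sup|d|$ and $\|d\|_{BV}=|d(0)|+\operatorname{Var}(d)$. Constants $c,C>0$, and those in $O(\cdot)$, never depend on the tracking parameter $\varepsilon$ or on the schedule. A family of maps is *uniformly $C^2$* if its first and second derivatives have a common bound on a common ball about the origin.

### A. Full-Order Model and Gaits

Let $L$ be the angular momentum about the contact point. It is a scalar for a planar robot and a three-vector for a spatial robot with point feet. Let $q=(y,p)$ be coordinates on a connected open set $\mathcal Q$ of configurations, where the outputs $y$ have vector relative degree two. Then $x=(q,L,\dot y)$ are state coordinates, and input-output linearization gives

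$$\ddot y=v,\qquad \dot p=J(q)L+A(q)\dot y,\qquad \dot L=G(q).\tag{1}$$

We assume that $J,A,G$ are real-analytic. The pair $(p,L)$ plays the role of the unactuated state in [1].

Split $y=(\bar y,w)$ and $A=[\bar A\ \ A_w]$. The planner acts on $w$, typically the horizontal position of the swing foot. The *posture* $\bar y$ includes the swing-foot height $h$.

A clock $t$ restarts at each impact, and $T<\bar T$ is the nominal step time. A step ends at the first $t\ge T/2$ with $h=0$. The state then undergoes a smooth reset $q^+=\Delta_q(q^-)$, $\dot q^+=\Delta_v(q^-)\dot q^-$.

**Definition 1.** A *gait* is a smooth solution $x^*$ of (1) on $[0,\bar T]$ such that $h^*>0$ on $(0,T)$, $h^*(T)=0>\dot h^*(T)$, and the reset of $x^*(T)$ has configuration $q^*(0)$ and momentum $L^*(0)$. It is *closed* if that reset equals $x^*(0)$.

### B. Tracking and Planning Layers

Write $e=(\bar e,e_w)=y-y^*$ and $e_0=e_w(0)$. Given a plan $a$, the references are

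$$\bar y_d=\bar y^*(t),\qquad w_d=w^*(t)+\chi(t)e_0+\beta(t)a.$$

Here $\beta,\chi$ are smooth scalars with $\beta>0$ on $(0,\bar T]$, $\beta(T)=1$ and $\chi(T)=0$. The usual blend from the lift-off position has $\chi=1-\beta$. We call $\chi=0$ the *memoryless* reference.

The tracker is
$$v=\ddot y_d-\tfrac2\varepsilon(\dot y-\dot y_d)-\tfrac1{\varepsilon^2}(y-y_d),$$
where the reference is differentiated with $a$ held fixed. With $\mathsf D_\varepsilon=(1+\varepsilon\,d/dt)^2$ and $\beta_\varepsilon=\mathsf D_\varepsilon\beta$, this gives

$$\mathsf D_\varepsilon\bar e=0,\qquad \mathsf D_\varepsilon(e_w-\chi e_0)=\beta_\varepsilon a.\tag{2}$$

Let $\mathsf H$ denote causal convolution with the probability density $\varepsilon^{-2}te^{-t/\varepsilon}$. Then

$$e_w=\chi e_0+\mathsf H(\beta_\varepsilon a)+(c_0+c_1t/\varepsilon)e^{-t/\varepsilon},\tag{3}$$

where $c_0,c_1$ are uniformly bounded linear functions of $(e_0,\varepsilon\dot e_w(0))$.

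A *schedule* is a nondecreasing signal $\sigma$ with $0\le\sigma(t)\le t$. It records when the data behind the current plan were measured. A smooth planner $\kappa$ produces

$$a(t)=\kappa\big(\sigma(t),x(\sigma(t))\big)+d(t).\tag{4}$$

The *plan error* $d$ collects estimation error and any other change of the plan. The schedule $\sigma=0$ plans once per step, and $\sigma(t)=t$ re-plans continuously. A schedule is *prompt* (delay-free) if $\sigma(t)=\max\{t_j:t_j\le t\}$ for finitely many update times $0=t_0<t_1<\cdots$, or if it is a uniform limit of such schedules.

### C. Uniform Input-to-State Stability

Describe the start of a step by $X=(e,\varepsilon\dot e,p-p^*,L-L^*)(0)$. Let $P(X,d)$ be the start of the next step.

**Definition 2.** A family of step maps is *uniformly E-ISS with bias $b$* if there are a norm and constants $\lambda<1$, $\delta>0$, $C$, common to the family, such that

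$$|P(X,d)-P(X',d')|\le\lambda|X-X'|+C\|d-d'\|,\qquad |P(0,0)|\le Cb$$

whenever all arguments have norm at most $\delta$.

For small $b$ and small plan errors, the $\delta$-ball is then invariant, and

$$|X_k|\le\lambda^k|X_0|+\frac{C}{1-\lambda}\Big(b+\sup_j\|d_j\|\Big).$$

This holds even if the schedule changes at every step. If the schedule repeats and $d=0$, the contraction principle gives a unique periodic orbit in the ball. It is exponentially stable and lies within $O(b)$ of $X=0$.

## III. From One Plan per Step to Arbitrary Re-Planning

### A. The Re-Planning Loop

We first study one stance phase on $[0,\bar T]$, ignoring touchdown. The loop sees the posture only through the path $\bar e(\cdot)$, so we allow this to be any $C^1$ path, measured in $\|\cdot\|_{BV}$. The data of the stance are

$$Y=\big(\bar e(\cdot),\ e_0,\ \varepsilon\dot e_w(0),\ (p-p^*)(0),\ (L-L^*)(0)\big).$$

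Throughout this section, $\kappa(t,x^*(t))=0$.

**Definition 3.** Let $\|\cdot\|$ be either signal norm. The planner is *tolerant* in this norm if there are $C,\delta>0$ with the following property. For every $\varepsilon\le\delta$ and every schedule, solutions with $|Y|,\|d\|\le\delta$ exist on $[0,\bar T]$, and any two satisfy

$$\|a-a'\|+\|(q,L)-(q',L')\|_\infty\le C\big(|Y-Y'|+\|d-d'\|\big).\tag{5}$$

Define the vector fields $V_i=\partial_{w_i}+A_{w_i}(q)\cdot\partial_p$ on $\mathcal Q$. They describe how the robot recoils when $w_i$ moves at zero angular momentum. Consider three conditions.

- **(C1)** $\kappa$ is a function of $(t,q,L)$ alone.
- **(C2)** For every $t\in[0,\bar T]$, the matrix $\Gamma(t)$ with columns $\beta(t)(V_i\kappa)(t,x^*(t))$ has spectral radius less than one.
- **(C3)** $[V_i,V_j]=0$ on $\mathcal Q$ for all $i,j$.

**Theorem 1.** *Let $\kappa$ be real-analytic in $x$. It is tolerant in $\|\cdot\|_{BV}$ if and only if (C1) and (C2) hold. It is tolerant in $\|\cdot\|_\infty$ if and only if (C1), (C2) and (C3) hold.*

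We prove sufficiency first, in a stronger form that does not need analyticity.

**Lemma 1.** *Assume (C1) and (C2), and also (C3) if the norm is $\|\cdot\|_\infty$. For small $\varepsilon$ and all schedules, the maps $(Y,d)\mapsto(a,q,L,\varepsilon\dot e_w)$ are uniformly $C^2$. Here $a$ carries the chosen norm and the other signals carry $\|\cdot\|_\infty$.*

*The planner may also depend smoothly on $e_0$, and the model and planner on a parameter $\mu$ adjoined to $Y$. In that case (C2) is required at $\mu=0$, $e_0=0$, and the other conditions at all nearby values.*

*Proof.* *Open loop.* For a prescribed signal $a$, let $\mathcal K(a,Y)(t)=\kappa(t,q(t),L(t))$ along the resulting solution. We claim that $\mathcal K$ is uniformly $C^2$.

In the $BV$ case, (3) shows that $(a,Y)\mapsto y\in W^{1,1}$ is affine and uniformly bounded. The last two equations of (1) define a map from $y\in W^{1,1}$ and $(p,L)(0)$ to $(p,L)\in W^{1,1}$. This map does not involve $\varepsilon$, and it is smooth near the gait by the implicit function theorem. The claim follows by composition.

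In the other case, (3) only bounds $w$ in $C^0$. Flow from $q$ along $\sum_i(w_i^*(t)-w_i)V_i$ for unit time, with the coefficients frozen, and let $\Xi(t,q)$ be the final value of $p$. The fields commute, so $V_i\Xi=0$. Near the gait, $\Xi$ can replace $p$ as a coordinate, and

$$\dot\Xi=\partial_t\Xi+\partial_{\bar y}\Xi\,\dot{\bar y}+\partial_p\Xi\,(JL+\bar A\dot{\bar y}).$$

This equation does not contain $\dot w$. The solution map is therefore smooth on $(\bar y,w)\in W^{1,1}\times C^0$, and the claim follows again. Smooth parameters change neither argument.

*Linearization.* Put $\xi=p-p^*(t)-A(q^*(t))e$. The linearization of (1) along the gait has the form

$$\frac d{dt}(\xi,L-L^*)=F(t)(\xi,L-L^*)+E(t)e,\tag{6}$$

with smooth $F,E$ and no term in $\dot e$. In both operator norms, $\mathsf H\beta_\varepsilon=\beta\mathsf H+O(\varepsilon)$. Indeed, $\beta(\cdot-s)-\beta$ has $C^1$ norm $O(s)$, and the kernel has mean $2\varepsilon$. Hence

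$$\partial_a\mathcal K(0,0)=(\Gamma+\mathsf V)\mathsf H+O(\varepsilon),\qquad (\mathsf Vu)(t)=\int_0^tR(t,s)u(s)\,ds,\tag{7}$$

where $R$ is smooth and independent of $\varepsilon$.

*Contraction.* Choose $\rho<1$ larger than the maximal spectral radius of $\Gamma$. Define a smooth positive definite $S(t)$ by $S^2=\sum_{j\ge0}\rho^{-2j}(\Gamma^j)^\top\Gamma^j$. Then $|S\Gamma u|\le\rho|Su|$. For large $\Lambda$, the norms $N_t(u)=e^{-\Lambda t}|S(t)u|$ are nonincreasing in $t$.

Replace the signal norm by the equivalent norm $\sup_tN_t(a(t))$ or $\int N_t(da)$, respectively. In the latter, the initial value counts as a jump. The operators $\mathsf H$ and $u\mapsto u\circ\sigma$ only average and delay the values, or the increments, of a signal. They are therefore nonexpansive.

The operator $\Gamma+\mathsf V$ has norm at most $\rho+C/\Lambda$. For the supremum norm this follows by integrating the weight. For $BV$ it follows from

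$$d(\Gamma u+\mathsf Vu)=\Gamma\,du+O\big(|du|([0,t])\big)\,dt$$

and Fubini's theorem. Fix $\Lambda$ large and then take $\varepsilon$ small.

Since $\mathcal K$ is uniformly $C^2$ and $\mathcal K(0,0)=0$, the map $a\mapsto\mathcal K(a,Y)\circ\sigma+d$ is a uniform contraction of a fixed ball for all small $(Y,d)$. Its fixed point is the solution of (4), and it is uniformly $C^2$ in $(Y,d)$. The assertion for $\varepsilon\dot e_w$ follows from (3). ∎

*Proof of Theorem 1.* Lemma 1 gives sufficiency. Assume now that (5) holds.

*Test motions.* Fix $t_0\in(0,\bar T)$ and a smooth $\varphi$ that vanishes near $0$ and has $\varphi(t_0)=1$. With $e_w(0)=\dot e_w(0)=0$, the plan $a=(\mathsf D_\varepsilon\varphi/\beta_\varepsilon)b$ has norm $O(|b|)$ and produces $e_w=\varphi b$. Take $\bar e$ constant. The resulting motion does not depend on $\varepsilon$.

As $b$, $\bar e$ and $(p,L)(0)$ vary near their nominal values, $(q,L)(t_0)$ sweeps out a neighborhood of its nominal value. Under any schedule, each such motion is a closed-loop solution with the small plan error $d=a-\kappa(\sigma,x(\sigma))$.

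*Necessity of (C1).* Take a test motion, with updates at $0$ and $t_1=t_0+\varepsilon$. Fix arbitrary vectors $u,\bar u$. Add $\varepsilon u\mathbf 1_{[t_0,t_1)}$ to $d$, and add $\varepsilon\bar u\,\psi((t-t_1)/\varepsilon)$ to $\bar e$, where $\psi$ is smooth, supported in $(-1,1)$, and has $\psi'(0)=1$.

Both changes have norm $O(\varepsilon)$. By (5), they change $(q,L)(t_1)$ and $\kappa(t_1,x(t_1))$ by $O(\varepsilon)$. By (3), however, they change $\dot y(t_1)$ by $(\bar u,\exp(-1)\beta(t_0)u)+O(\varepsilon)$. Letting $\varepsilon\to0$ shows that $\kappa(t_0,q,L,\cdot)$ is constant for an open set of $(q,L)$. Analyticity in $x$ and continuity in $t$ give (C1).

*Necessity of (C2).* Take $Y=0$ and update at $0$ and at $t_j=t_0+j\sqrt\varepsilon$, $0\le j\le N$. Let $d$ vanish before $t_0$ and equal $d_j$ from $t_j$ until the next update. Differentiate at $d=0$ and let $\varepsilon\to0$. Formula (7) holds pointwise in time using only (C1), and shows that the plan values converge to the solution of

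$$a_0=d_0,\qquad a_{j+1}=\Gamma(t_0)a_j+d_{j+1}.$$

In the $BV$ case, choose $d_j=u$ for all $j$. Then (5) gives $\sum_{j\le N}|\Gamma^ju|\le C|u|$. In the other case, choose $d_{N-j}$ to be a unit vector along $(\Gamma^j)^\top u$. This gives $\sum_{j\le N}|(\Gamma^j)^\top u|\le C|u|$.

Thus $\sum_{j\le N}\|\Gamma(t_0)^j\|$ is bounded independently of $N$ and $t_0$. By continuity the bound extends to the endpoints, and (C2) follows.

*Necessity of (C3) for $\|\cdot\|_\infty$.* Suppose $[V_1,V_2]\not\equiv0$. By analyticity, some test motion has $[V_1,V_2]\ne0$ at $q_0=q(t_0)$. Use $\sigma=0$. Let $\gamma$ be a smooth compactly supported curve that runs $N$ times around a fixed loop of unit area in the $(w_1,w_2)$-plane.

Adding $\eta\gamma((t-t_0)/\varepsilon)$ to $w$ requires adding $\eta(\gamma+2\gamma'+\gamma'')/\beta_\varepsilon$ to $d$. This has supremum $O(\eta)$, independently of $N$. By (5), $q$ stays within $O(\eta)$ of the test motion.

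As $\varepsilon\to0$, the motion during the loops converges to a curve tangent to $V_1,V_2$. Each loop displaces $p$ by $\eta^2[V_1,V_2](q_0)+O(\eta^3)$, up to a common sign. For fixed small $\eta$ and large $N$, the total displacement exceeds the $O(\eta)$ bound, a contradiction. ∎

**Remark 1.** Condition (C1) says that joint torques do not appear in $\dot\kappa$. This is the property that [1] imposes on its unactuated coordinates, and Theorem 1 shows that tolerance requires it. Condition (C2) is stronger than the relative-degree condition $\det(I-\Gamma)\neq0$; compare [10]. Condition (C3) excludes a falling-cat drift and is automatic for scalar plans.

### B. Stability over Many Steps

Call the steps *admissible* if one of the following holds:

- $L^+$ does not depend on $\dot w^-$ in the coordinates $x$; or
- $\sigma$ and $d$ are constant after a fixed time $T_f<T$.

The first alternative holds for the biped of Sec. IV. The second can be imposed on any robot.

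We now associate a linear ROM with a gait. Its state is $s=(\xi,L-L^*,e_0)$, and it evolves by (6) with ideal tracking, $\bar e=0$ and $e_w=\chi e_0+\beta a$. Hold $a$ from time $t$ to $T$ and apply the linearized reset. The next step then starts from

$$\hat s(t,s,a)=\mathbf M(t)s+\mathbf N(t)a.$$

Suppose that the step-to-step model $(\mathbf M(0),\mathbf N(0))$ is stabilizable. The discrete Riccati equation gives $\Pi\succ0$ and $\lambda<1$ such that

$$\min_a\mathcal J(0,s,a)\le\lambda^2|s|_\Pi^2,\qquad \mathcal J(t,s,a)=|\hat s(t,s,a)|_\Pi^2+|a|^2.$$

Define

$$\kappa(t,x)=\arg\min_a\mathcal J\big(t,s(t,x),a\big).\tag{8}$$

**Theorem 2.** *Consider any gait whose step-to-step model is stabilizable. With the planner (8), the admissible step maps for all small $\varepsilon$ and all prompt schedules are uniformly E-ISS with bias $\varepsilon$. The bias is zero if the gait is closed. Plan errors are measured in $\|\cdot\|_{BV}$, or in $\|\cdot\|_\infty$ if (C3) holds.*

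The next lemma reduces this to a linear estimate. Extend the reset off $\{h=0\}$ by ignoring $h$, and let $\tilde P$ be the step map that applies it at clock time $T$.

**Lemma 2.** *Assume the hypotheses of Lemma 1 and admissible steps, with the reset smooth in $\mu$. Suppose that $\|\partial_X\tilde P\|\le\lambda<1$ at $(X,d,\mu)=0$, in a fixed norm, for all small $\varepsilon$ and all schedules in some class. Then these step maps are uniformly E-ISS for small $\varepsilon$ and $\mu$. The bias is $\varepsilon+|\mu|$, or $|\mu|$ for a closed gait.*

*Proof.* By (2), $Y$ and $\dot{\bar e}(T)$ are uniformly bounded linear functions of $X$. The reset is linear in velocities. Under the first alternative of admissibility, the next $X$ is therefore a smooth function of $\varepsilon$ and $(q,L,\dot{\bar y},\varepsilon\dot w)(T)$. Under the second, it also depends on $\dot w(T)$, which by (3) is then a uniformly bounded affine function of $(a,X)$.

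By Lemma 1, $\tilde P$ is uniformly $C^2$ in $(X,d,\mu)$. It thus satisfies the Lipschitz estimate of Definition 2 on a fixed ball, with a slightly larger $\lambda$. Its value at $X=0$, $d=0$ is $O(\varepsilon+|\mu|)$, and $O(|\mu|)$ if the gait is closed.

On $[T/2,\bar T]$, the error $h-h^*$ is linear in $X$ and is $O(e^{-c/\varepsilon}|X|)$ in $C^2$. By transversality, the touchdown time $T_I(X)$ has $T_I(0)=T$ and Lipschitz constant $O(e^{-c/\varepsilon})$. Also, $\dot x$ is bounded, and Lipschitz in $(X,d)$, with constants polynomial in $1/\varepsilon$.

Writing $x(T_I)-x(T)=\int_T^{T_I}\dot x\,dt$ shows that $P-\tilde P$ has exponentially small Lipschitz constant. It vanishes at $X=0$, so both estimates pass to $P$. ∎

*Proof of Theorem 2.* The planner is linear in $s$, so (C1) holds. Since $V_i\xi=0$ on the gait, $\Gamma=0$. It remains to bound the linearization. Use coordinates $(s,f)$ for $X$, with $f=(\bar e,\varepsilon\dot e)(0)$.

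First let $(s^0,a^0)$ be the closed-loop solution of the ideal linear ROM under $\sigma$. The cost $\mathcal J(t,s^0(t),a^0(t))$ is constant between updates and cannot increase at an update. Hence

$$\big|\hat s(t,s^0(t),a^0(t))\big|_\Pi\le\lambda|s(0)|_\Pi\qquad(0\le t\le T).\tag{9}$$

By Grönwall's inequality, (9) passes to uniform limits of schedules, and $s^0,a^0=O(|s(0)|)$.

Now compare this with the linearized FOM. The initial transients in (2) have $L^1$ norm $O(\varepsilon|X|)$. The integral of $\mathsf Hu-u$ against a Lipschitz kernel is $O(\varepsilon\|u\|_\infty)$. Equation (6) and Grönwall's inequality therefore give

$$\|s-s^0\|_\infty+\|a-a^0\|_\infty=O(\varepsilon|X|).$$

By (3) and admissibility, the next step starts from

$$s'=\hat s\big(T,s^0(T),(\mathsf Ha^0)(T)\big)+O(\varepsilon|X|).$$

The vector $\hat s(T,s^0(T),a^0(t))$ differs from the one in (9) by $O((T-t)|s(0)|)$. Averaging over $t$ with the kernel of $\mathsf H$ gives

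$$|s'|_\Pi\le\lambda|s(0)|_\Pi+O(\varepsilon|X|).$$

The same comparison gives $|f'|\le C|s(0)|_\Pi+O(\varepsilon|X|)$. For small $c$ and then small $\varepsilon$, the linearization is a uniform contraction in the norm $|s|_\Pi+c|f|$. Lemma 2 completes the proof. ∎

## IV. Application to Bipedal Walking

### A. Five-Link Biped

Consider a planar biped on level ground, with a torso, two identical kneed legs and point feet. The links are *slender*: each has an arbitrary positive mass density along its segment. Impacts are rigid and plastic, with an impulse at the landing foot only.

Let $m$ be the total mass. Let $(p,z)$ and $(w,h)$ be the positions of the CoM and the swing foot relative to the stance foot. Take $\bar y=(z,\theta_0,h)$, where $\theta_0$ is the torso angle. Then $L=m(z\dot p-p\dot z)+L_c$, with $L_c$ the centroidal angular momentum, and $\dot L=mgp$. The reset satisfies

$$\bar y^+=\bar y,\qquad w^+=-w,\qquad p^+=p-w,\qquad L^+=L+mw\dot z.\tag{10}$$

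All steps are therefore admissible, and (C3) holds because $w$ is scalar. Write $\nu(q)=A_w(q)$. This is the CoM velocity produced by unit swing-foot velocity at zero angular momentum.

Let $u_i=(\sin\theta_i,-\cos\theta_i)$, $i=0,1,2$, be the downward directions of the torso, a thigh and its shank. Call the leg *crouched* if $\theta_1\theta_2<0$ and the three angles differ pairwise by less than $\pi/2$.

**Lemma 3.**

1. *The velocity reset is injective.*
2. *If the legs coincide and are crouched, and $z>0$, then (1) is valid nearby, with $J>0$ and $0<\nu<1/2$.*
3. *Scale the leg densities by $\mu$. Where both knees are bent and $z>0$, the model (1) and the reset extend analytically to $\mu=0$. The jumps of $\dot z$, $\dot\theta_0$ and the trailing-foot velocity have the form $\mu B(q,\mu)(\dot w^-,\dot h^-)^\top$. Moreover $\nu=\mu\hat\nu(q,\mu)$, with $\hat\nu(q,0)>0$ if the swing leg is crouched.*

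*Proof.* (1) A velocity in the kernel is produced from rest by an impulse at the landing foot, and it leaves the other foot at rest. Consider a leg link of length $l$ with one end at rest and free of impulse. Its angular momentum about the other end must vanish. Up to sign, that momentum is $\dot\theta\int\zeta(l-\zeta)\,dm(\zeta)$, with $\zeta$ the distance along the link. So the link is at rest and transmits no impulse.

Apply this to the stance shank and then the stance thigh. The hip is now at rest. The torso has zero angular momentum about the hip, so it too is at rest and receives no impulse. The same argument then runs down the other leg.

(2) A mass point lies at $\sum_i\phi_iu_i$ relative to the hip. Here $\phi_0\le0$ locates it on the torso, and $\phi_i\in[0,l_i]$ is the distance travelled along the thigh ($i=1$) or shank ($i=2$). Each $\phi_i$ is nondecreasing from head to foot. By Chebyshev's inequality, their covariances $C_{ij}$ under the normalized mass distribution are nonnegative. Also $C_{ii}>0$, and the means satisfy $\bar\phi_i<l_i$ for $i=1,2$.

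Put $n_i=(\cos\theta_i,\sin\theta_i)$, and let $\Omega_i$ be the average of $\dot\theta_i$ over the two legs. For a velocity with $\dot{\bar y}=0$,

$$L_c=-m\sum_{i=1}^2\sum_{j=0}^2C_{ij}\cos(\theta_i-\theta_j)\,\Omega_i,\qquad \sum_{i=1}^2(l_i-\bar\phi_i)\Omega_in_i=(\dot w/2-\dot p,\,0).$$

The second identity is the mean foot velocity relative to the CoM. It determines the $\Omega_i$, and the relative velocity of the feet determines the differences between the legs' rates. So $(y,p)$ is a chart.

In a crouch, $(1,0)$ is a positive combination of $n_1$ and $n_2$. Hence $L_c=-b(\dot w-2\dot p)$ with $b>0$, and $L=(mz+2b)\dot p-b\dot w$. Thus $J=1/(mz+2b)$ and $\nu=b/(mz+2b)$.

(3) At $\mu=0$, $(y,p)$ consists of the torso pose and the swing-foot position. It is a chart, with $J=1/(mz)$ and $\nu=0$.

For the impact, use the torso pose $\tau$ and the trailing and landing foot positions $f_1,f_2$ as coordinates. Let $M_0$ be the torso inertia matrix and $\mu M$ that of the legs. With brackets denoting jumps, $[\dot f_2]=-\dot f_2^-$ and

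$$(M_0+\mu M_{\tau\tau})[\dot\tau]+\mu M_{\tau1}[\dot f_1]+\mu M_{\tau2}[\dot f_2]=0,\qquad M_{1\tau}[\dot\tau]+M_{11}[\dot f_1]=0.$$

Since $M_0$ and $M_{11}$ are invertible, the solution has the stated form.

Finally, take $L=0$, $\dot{\bar y}=0$ and $\dot w=1$. The hip and stance leg move at speed $O(\mu)$, and a crouched swing leg has $\dot\theta_1,\dot\theta_2>0$. To first order in $\mu$,

$$mz\nu=-L_c=\sum_{i=1}^2\dot\theta_i\int_{\rm swing}\phi_i\;u_i\cdot(\phi_1u_1+\phi_2u_2-\bar\phi_0u_0)\,dm,$$

which is positive. ∎

### B. Angular Momentum versus Center-of-Mass Velocity

A *velocity planner* is a smooth $\kappa(t,q,\dot p)$ with $\partial\kappa/\partial\dot p$ between two positive constants. It steps farther when the CoM moves faster. Examples are the unsaturated capture-point rule [16] and every stabilizing linear HLIP rule (Sec. IV-C). For a compact $\mathcal Q_0\subset\mathcal Q$ and $R>0$, define the operating region

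$$\mathcal W=\{q\in\mathcal Q_0,\ |\dot q|\le R/\varepsilon\}.$$

**Theorem 3.** *Consider any slender five-link biped with the memoryless reference.*

1. *Let $\nu>0$ on $\mathcal Q_0$. Use any velocity planner, with $\sigma(t)=t$ and $d=0$. For all small $\varepsilon$ and all $N\ge1$, the pre-impact states from which the robot takes $N$ steps within $\mathcal W$ have volume at most $\exp(-cN/\varepsilon^2)$. In particular, almost every motion leaves $\mathcal W$. Every periodic orbit in $\mathcal W$ is unstable.*
2. *For $\beta=t/T$ and $T$ small, the biped has forward gaits in the interior of such a set $\mathcal Q_0$ that satisfy the hypothesis of Theorem 2.*

*Proof.* (1) Let $W_N$ be the set in question, a subset of the nine-dimensional section $\{h=0\}$. Put $W_0=\mathcal W\cap\{h=0\}$. We show that the return map is injective on $W_1$ and expands volume.

By Lemma 3, the reset is injective. Its Jacobian determinant depends only on $q$, so it is bounded away from zero on $W_1$.

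During the swing, $h=h^*+ute^{-t/\varepsilon}$ with $u=\dot h^+-\dot h^*(0)=O(1/\varepsilon)$. Hence $T_I=T+o(1)$ and the next $\dot h^-$ depend only on $u$. Implicit differentiation gives

$$\frac{d\dot h^-}{du}=e^{-T_I/\varepsilon}\Big(1-\frac{T_I}{\varepsilon}-T_I\frac{\ddot h(T_I)}{\dot h(T_I)}\Big)\le-e^{-2T/\varepsilon}$$

on the whole range of $u$. So $u\mapsto\dot h^-$ is injective.

For fixed $u$, the remaining coordinates $(z,\dot z,\theta_0,\dot\theta_0,w,\dot w,p,L)$ move by the flow of a time-dependent vector field over a fixed time. This flow is injective. Since $\partial\dot p/\partial\dot w=\nu$, the divergence of the field in $\mathcal W$ is

$$\frac{\beta_\varepsilon\,\nu\,\partial_{\dot p}\kappa}{\varepsilon^2}-\frac6\varepsilon+\partial_p(JL+A\dot y)\ \ge\ \frac{c\beta(t)}{\varepsilon^2}-\frac C\varepsilon .$$

The swing map is block triangular. By Liouville's formula, the return map has Jacobian determinant at least $\exp(c/\varepsilon^2)$ in absolute value on $W_1$.

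The return map sends $W_N$ injectively into $W_{N-1}$, and $W_0$ has volume $O(\varepsilon^{-5})$. The volume bound follows after decreasing $c$. At a periodic orbit, the determinant bound forces a multiplier outside the unit circle.

(2) Let the legs coincide, with $\theta_0=0$ and $\theta_1>0$ small. Choose $\theta_2<0$ with $\sum_{i=1}^2(l_i-\bar\phi_i)\sin\theta_i=0$. Then $p=0$ and Lemma 3(2) applies. Hold $z,\theta_0$ at these values, and set

$$h^*=\ell\,t^2(T-t),\qquad w^*=\ell\,(2t/T-1).$$

Flowing by (1) for time $T$ and applying (10) defines a map of $(p,L)$. At $\ell=0$ it fixes the origin, with multipliers $e^{\pm\omega T}$, where $\omega^2=mgJ$. The fixed point persists for small $\ell>0$ and gives a gait.

At $\ell=0$, the linear ROM is

$$\dot\xi=JL,\quad \dot L=mg(\xi+\nu\beta a),\qquad \xi^+=\xi-(1-2\nu)a,\quad L^+=L,\quad e_0^+=-a.$$

Its only unstable coordinate is $\xi+JL/\omega$. Over one step, the plan enters this coordinate with coefficient

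$$\nu\omega\int_0^Te^{\omega(T-t)}\beta(t)\,dt-(1-2\nu).$$

This is nonzero for small $T$, because $\nu<1/2$. The model is therefore stabilizable, and it remains so for small $\ell>0$. ∎

### C. Hybrid Linear Inverted Pendulum

We now treat the planner of [1], [7], [8]. For a height $z_0$, put $\omega^2=g/z_0$ and $A_R=\begin{bmatrix}0&1\\ \omega^2&0\end{bmatrix}$. Let $r^*$ be the pre-impact state of a period-one HLIP orbit with step length $\ell^*$. Let $K=(K_1,K_2)$ make $A_{\rm cl}=(I-(1,0)^\top K)e^{A_RT}$ Schur stable. The planner is

$$\kappa=K\big(e^{A_R(T-t)}r-r^*\big),\qquad r=\big(p,L/(mz_0)\big)\quad\text{or}\quad r=(p,\dot p).\tag{11}$$

Its velocity gain is
$$k_v(t)=K_1\omega^{-1}\sinh\omega(T-t)+K_2\cosh\omega(T-t).$$
We have $\det A_{\rm cl}=1-K_1$ and $\operatorname{tr}A_{\rm cl}=(2-K_1)\cosh\omega T-K_2\omega\sinh\omega T$. Stability forces $0<K_1<2$ and $K_2>0$. Hence $k_v>0$ on $[0,\bar T]$ when $\bar T$ is close to $T$.

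Scale the leg densities by $\mu$, and fix a gait of the model at $\mu=0$ that follows the HLIP orbit. We require $z^*=z_0$, constant $\theta_0^*$, $w^*(T)=\ell^*=-w^*(0)$ and $\dot w^*(0)=\dot h^*(0)=0$, with both knees bent to the same side throughout. By Lemma 3(3), this gait is closed. Define

$$\tau^*=\max_{0\le t\le T}\beta(t)\,k_v(t)\,\hat\nu(q^*(t),0).$$

By the same lemma, $\tau^*>0$ if the swing leg is crouched at some time.

**Theorem 4.** *Measure plan errors in $\|\cdot\|_\infty$, and allow any $\chi$.*

1. *Let $r=(p,L/(mz_0))$. The step maps for all small $\mu$, all small $\varepsilon$ and all schedules are uniformly E-ISS with bias $\mu$.*

*Now let $r=(p,\dot p)$ and $\sigma(t)=t$. Assume $\tau^*>0$, fix $\eta\in(0,1)$, and let $\mu,\varepsilon$ be sufficiently small.*

2. *The step maps with $\mu\tau^*\le(2-\eta)\varepsilon$ are uniformly E-ISS with bias $\mu$, when the posture entries of $X$ are rescaled to $(\bar e/\varepsilon,\dot{\bar e})$.*
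3. *Fix $R$, and let $\mu\tau^*\ge(2+\eta)\varepsilon$ and $d=0$. There are times $0<t_1<t_2<T$ and a compact neighborhood $\mathcal Q_0$ of $q^*([t_1,t_2])$, independent of $\mu$ and $\varepsilon$, with the following property. For each $e_0$ and each posture state at $t_1$, the values of $(w,\dot w,p,L)(t_1)$ from which the robot stays in $\mathcal W$ until $t_2$ have volume at most $\exp(-c\mu/\varepsilon^2)$.*

*Proof.* (1) Conditions (C1) and (C3) hold for all $\mu$, and $\Gamma=0$ at $\mu=0$. We apply Lemma 2, using coordinates $s=(\tilde r,e_0)$ and $f=(\bar e,\varepsilon\dot e)(0)$. Here $\tilde r$ is the initial deviation of $(p,L/(mz_0))$ from the gait.

At $\mu=0$ and $f=0$, the pendulum model is exact whatever $w$ does. Every update therefore returns the same plan $a_0=Ke^{A_RT}\tilde r$. By (3), (10) and Lemma 3(3), the linearized step is

$$s'=(A_{\rm cl}\tilde r,\,-a_0)+O(|f|)+O(\varepsilon|X|),\qquad f'=O(\varepsilon|X|).\tag{12}$$

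The leading map of $s$ is Schur stable, so it contracts some norm $|\cdot|_*$. For large $C'$ and small $\varepsilon$, (12) uniformly contracts $|s|_*+C'|f|$.

(2) The ratio $\vartheta=\mu/\varepsilon$ is bounded. In the planner and the reset, write $\mu\dot w=\vartheta\,\varepsilon\dot e_w+\mu\dot w^*$, and treat $\vartheta$ as a parameter independent of $\mu$. At $\mu=0$, the gait is then a closed-loop periodic solution for every $\vartheta$.

With the rescaled posture entries, $\dot{\bar e}=O(e^{-t/2\varepsilon}|X|)$ and $\|\bar e\|_{BV}=O(\varepsilon|X|)$. The planner is a smooth function of $(t,q,L,\dot{\bar y},\varepsilon\dot e_w,\mu,\vartheta)$. The first part of the proof of Lemma 1 therefore shows that $\mathcal K$ is uniformly $C^2$.

Linearize at $\mu=0$, and put $u=e_w-\chi e_0-\beta a_0$. Then

$$a=a_0+\vartheta k_v\hat\nu\,\varepsilon\dot u+d+O\big((\varepsilon+e^{-t/2\varepsilon})|X|\big),$$

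and (2) becomes

$$\varepsilon^2\ddot u+\big(2-\vartheta\beta_\varepsilon k_v\hat\nu\big)\varepsilon\dot u+u=\beta_\varepsilon d+O\big((\varepsilon+e^{-t/2\varepsilon})|X|\big).\tag{13}$$

Choose $\bar T$ close to $T$. The damping coefficient in (13) then lies in $[\eta/2,C]$. For small fixed $c'$, the function $u^2+(\varepsilon\dot u)^2+c'u\,\varepsilon\dot u$ decays at rate $c/\varepsilon$ along the unforced equation. This has two consequences.

First, $I-\partial_a\mathcal K(0)$ has a uniformly bounded inverse. By the implicit function theorem, the closed-loop solution is uniformly $C^2$ in $(X,d,\mu)$. By Lemma 3(3), so is $\tilde P$ in the rescaled coordinates.

Second, for $d=0$ we have $u(T),\varepsilon\dot u(T)=O(\varepsilon|X|)$. So (12) holds with the rescaled $f$. The proof of Lemma 2 now applies unchanged.

(3) Choose a short interval $[t_1,t_2]$ near a maximizer in the definition of $\tau^*$, and choose $\mathcal Q_0$ small. On these sets,

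$$\beta_\varepsilon k_v\nu\ \ge\ \frac{2+\eta/2}{2+\eta}\,\mu\tau^*\ \ge\ 2\varepsilon+c\mu .$$

With the posture path and $e_0$ fixed, the field governing $(w,\dot w,p,L)$ has divergence

$$\frac{\beta_\varepsilon k_v\nu-2\varepsilon}{\varepsilon^2}+\frac{\dot z}{z}+O(\mu/\varepsilon)$$

in $\mathcal W$. The term $\dot z/z$ has bounded integral, so the flow expands volume by at least $\exp(c\mu/\varepsilon^2)$. The available volume at $t_2$ is $O(\varepsilon^{-2})$. This factor is absorbed because $\mu/\varepsilon^2\ge c/\varepsilon$. ∎

### D. Analysis

Equation (13) shows the mechanism. Swinging a crouched leg forward raises the CoM velocity at fixed angular momentum. A velocity planner responds with a longer step, which subtracts $\beta k_v\nu$ from the tracker's damping $2\varepsilon$. In terms of the gains $k_p=\varepsilon^{-2}$ and $k_d=2/\varepsilon$, the threshold in Theorem 4 is

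$$k_d/k_p=\mu\tau^*.$$

With angular momentum there is no such threshold. With CoM velocity, a high enough gain crosses it for every small $\mu>0$, however accurate the ROM is. A small discrepancy and a high gain, as assumed in [1], are therefore not enough for robustness once the robot re-plans.

For a sense of scale, take uniform legs of 8 kg and 0.8 m, and a 24 kg torso whose CoM is 0.25 m above the hip. In balanced standing with slightly bent knees, the formulas of Lemma 3 give $\nu\approx0.07$. The deadbeat gain for $T=0.3$ s has $k_v(T)\approx0.36$ s. The net damping at touchdown is then negative once $1/\varepsilon$ exceeds about 80 rad/s.

## V. Conclusion

For the pinned model and tracker considered here, tolerance to arbitrary re-planning is decided by how the planner reads velocity, by the recoil gain $\Gamma$, and by the brackets of the recoil fields. Every gait with a stabilizable linearized step-to-step model has a planner that stabilizes it under all admissible prompt schedules. On five-link bipeds, continuous re-planning from CoM velocity is unstable at high gain under the conditions of Theorem 3. It remains open whether that almost-everywhere statement holds when $\chi\neq0$, and how contact limits, step-length saturation and adaptive step timing change the threshold.
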